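\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Pro}{Proposition}[section]
\newtheorem{Rem}{Remark}[section]
\newtheorem{Def}{Definition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Sp}{\mathbb S^2}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\N}{\mathcal N}
\newcommand{\Jac}{\operatorname{Jac}}
\newcommand{\dd}{\mathsf d}
\newcommand{\db}{\bar{\mathsf d}}
\newcommand{\ep}{\varepsilon}
\allowdisplaybreaks

\title[Uniform field control of the 2D Landau-Lifshitz-Gilbert equation]
{Preventing blow-up and erasing large magnetizations with spatially uniform fields in the 2D Landau-Lifshitz-Gilbert equation}
\author{Claude}
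\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Landau-Lifshitz-Gilbert (LLG) equation with effective field $\Delta m+u$ and zero Neumann data is studied on a smooth bounded planar domain, when the control $u=u(t)$ does not depend on the space variable. The initial magnetization is any unit vector field in $H^2$ satisfying the boundary condition, with no restriction on its energy or its image. First, we prove that for almost every direction there is a field of that fixed direction which keeps the solution regular for all time. Finitely many pulses, applied during an arbitrarily short initial interval, already keep it regular up to any prescribed time. Consequently, the optimal control problem of Patnaik and Sakthivel, restricted to uniform fields and without amplitude constraints, has a solution for all such data. Then we prove that for every unit vector, finitely many uniform pulses of varying direction produce a global regular solution that converges exponentially in $H^2$ to that vector. The pulses depend on the data, and we give no bound on their amplitudes or, in the last result, on the time they take.
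\end{abstract}
\maketitle

\section{Introduction}

A small ferromagnetic element is written by exposing it to a magnetic field. The field of a coil is practically constant across the element, while the magnetization inside may be far from constant and may develop singularities. This paper asks whether a field with no spatial structure can prevent these singularities and bring the element to a prescribed uniform state.

Let $\Omega\subset\R^2$ be a smooth bounded connected domain and let $m:\Omega\times[0,T]\to\Sp$ be the magnetization. If the exchange energy $E(m)=\frac12\int_\Omega|\nabla m|^2dx$ and an applied field $u$ are taken into account, then $m$ obeys the Landau-Lifshitz-Gilbert (LLG) equation
\begin{equation}\label{NLP}
\begin{cases}
m_t=\beta\, m\times(\Delta m+u)-\alpha\, m\times\big(m\times(\Delta m+u)\big) & \text{in }\Omega\times(0,T],\\
\frac{\partial m}{\partial\eta}=0 & \text{on }\partial\Omega\times[0,T],\\
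m(\cdot,0)=m_0 & \text{in }\Omega .
\end{cases}
\end{equation}
Here $\eta$ is the outer normal, and $\alpha>0$ and $\beta\in\R$ are fixed. The case $\beta=0$, $u=0$ is the harmonic map heat flow. We assume throughout that
\begin{equation}\label{IC}
m_0\in H^2(\Omega),\qquad \tfrac{\partial m_0}{\partial \eta}=0\ \text{ on }\partial\Omega,\qquad |m_0|=1 .
\end{equation}

Dimension two is critical for \eqref{NLP}. Regular solutions exist for a short time, and for all time if the data are small \cite{CF,PS1}. For large data there are global weak solutions, but their energy may concentrate in bubbles \cite{St,GH}. Finite-time blow-up does occur: see \cite{CDY} for the heat flow on a disc with Dirichlet data, and \cite{WZZ} for the LLG equation on the plane.

Patnaik and Sakthivel \cite{PS} deal with this difficulty in optimal control by minimizing
\begin{equation}\label{CF}
\mathcal J(m,u)=\frac14\int_0^T\|\nabla m-\nabla m_d\|_{L^4}^4\,dt+\frac12\|m(T)-m_\Omega\|_{L^2}^2+\frac12\int_0^T\|u\|_{H^1}^2\,dt ,
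\end{equation}
whose first term is finite only on regular solutions. Their theory starts from the assumption that some admissible control gives a regular solution on $[0,T]$. If $u$ may be large and may depend freely on $x$, this is easy to arrange, since $u=-\Delta m_0$ freezes a smooth magnetization. If the field is produced by a few fixed coils, as in \cite{GKMS,PS3} for related models, no such argument is available.

The known controllability results in two dimensions restrict the initial state. Liu \cite{Liu} steers the harmonic map heat flow to a constant when $m_0$ takes values in a hemisphere, by a strong uniform field followed by a localized one. Jiao and Tai \cite{JT} treat the LLG equation on the torus under either a hemisphere condition or a small energy condition. Xiang \cite{X} asks whether controls can prevent blow-up, and shows that a boundary control does so for a family of corotational data of the heat flow. Global controllability is known for the heat flow on a circle \cite{CX}, where there are no singularities. We know of no earlier result in which a fixed finite number of scalar controls prevents blow-up of \eqref{NLP} for arbitrary data.

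\medskip
\noindent\textbf{Our results and the ideas behind them are the following.}
\begin{itemize}
\item \emph{One scalar control prevents blow-up} (Theorem \ref{T-GR}). For every $m_0$ satisfying \eqref{IC} and almost every $\nu\in\Sp$, some field $h(t)\nu$ with $h\ge0$ gives a global regular solution.

A short strong pulse acts as a M\"obius dilation of the sphere towards $\nu$. This damping of the stereographic coordinate is the mechanism of \cite{Liu,JT}. For general data it creates a tiny bubble at each preimage of $-\nu$, and so appears to provoke blow-up. However, the pulse shrinks the bubbles, and the surrounding disturbance that could collapse them, by the same factor $\gamma$. A bubble can change its size only by moving its slowly decaying tail, whose $L^2$ norm carries an extra factor $|\log\gamma|^{1/2}$. Hence smaller bubbles live longer. This logarithm is familiar from the dynamics of lumps \cite{W} and from blow-up rates \cite{BHK}. To use it for arbitrary data, we first make the cores of the bubbles round by a preliminary train of pulses.

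\item \emph{Three scalar controls erase every magnetization} (Theorem \ref{T-GC}). For every $m_0$ satisfying \eqref{IC} and every $\nu_*\in\Sp$, finitely many uniform pulses give a global regular solution that converges exponentially to $\nu_*$ in $H^2(\Omega)$. No hemisphere or energy condition and no localized control is needed. On the other hand, the target is reached asymptotically, whereas \cite{Liu,JT} reach it exactly.

Convergence in $H^2$ means that all bubbles have been removed, and this must be done without collapsing any of them. We minimize the number of preimages of a regular value over all reachable states. If the minimum is positive, we show that a Coulomb energy of these preimages can always be increased by a definite amount, although it is bounded above.

\item \emph{The optimal control problem with uniform fields is solvable for large data} (Theorem \ref{T-EOC}). Without amplitude constraints, the non-emptiness assumption of \cite{PS} is not needed, even for a single coil.
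\end{itemize}

Besides the local theory and the $L^4$ continuation criterion of \cite{PS}, our main external tool is the rigidity theorem of Bernand-Mantel, Muratov and Simon \cite{BMS}.

Section \ref{S-MR} states the results and collects standard estimates. Section \ref{S-B} describes maps that are close to a sum of bubbles. Section \ref{S-GR} constructs the regularizing field and an optimal control. Section \ref{S-GC} treats the control to a uniform state.

\section{Main Results and Function Spaces}\label{S-MR}

\subsection{Main Results}

As in \cite{PS}, a solution of \eqref{NLP} is \emph{regular} on $[0,T]$ if it belongs to
$$\mathcal M=\{m\in L^2(0,T;H^3(\Omega)) : m_t\in L^2(0,T;H^1(\Omega))\}\subset C([0,T];H^2(\Omega)).$$
It is a \emph{global} regular solution if this holds for every $T$. Fix a smooth nondecreasing function $\varphi$ on $\R$ with $\varphi=0$ on $(-\infty,\frac13]$ and $\varphi=1$ on $[\frac23,\infty)$.

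\begin{Def}[Pulse]
The pulse with direction $\nu\in\Sp$, ratio $\gamma\in(0,1)$ and duration $\ell>0$ is the field
\begin{equation}\label{PU}
u(t)=h(t)\,\nu,\qquad h=-\frac{\kappa'}{\alpha\kappa}\ge0,\qquad \kappa(t)=1-(1-\gamma)\,\varphi(t/\ell).
\end{equation}
A train is a locally finite sum of time translates of pulses acting on disjoint time intervals.
\end{Def}

In particular, a train is smooth in $t$ and independent of $x$.

\begin{Thm}[Global Existence of Regular Solution]\label{T-GR}
Let $m_0$ satisfy \eqref{IC}. For almost every $\nu\in\Sp$ the following hold.
\begin{enumerate}[(i)]
\item For all $0<\delta<T<\infty$ there is a finite train of pulses with direction $\nu$, supported in $(0,\delta)$, for which \eqref{NLP} has a regular solution on $[0,T]$.
\item There is a train of pulses with direction $\nu$ for which \eqref{NLP} has a global regular solution.
\end{enumerate}
\end{Thm}

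\begin{Thm}[Global Control to a Uniform State]\label{T-GC}
Let $m_0$ satisfy \eqref{IC} and let $\nu_*\in\Sp$. There is a finite train of pulses for which \eqref{NLP} has a global regular solution, and there are $K,c>0$ such that this solution satisfies
$$\|m(t)-\nu_*\|_{H^2(\Omega)}\le Ke^{-ct}\qquad\text{for all }t\ge0 .$$
\end{Thm}

\begin{Thm}[Existence of Optimal Control]\label{T-EOC}
Let $m_0$ and $\nu$ be as in Theorem \ref{T-GR}. Let $T>0$, $m_\Omega\in L^2(\Omega)$ and $\nabla m_d\in L^4(0,T;L^4(\Omega))$. Let $\mathcal X$ be a closed subspace of $L^2(0,T;H^1(\Omega))$ containing $\{h(t)\nu:h\in L^2(0,T)\}$. Then the set of pairs $(m,u)\in\mathcal M\times\mathcal X$ solving \eqref{NLP} is not empty, and $\mathcal J$ attains its minimum on it.
\end{Thm}

\begin{Rem}
The controls are open-loop and depend on $m_0$. We do not bound their amplitudes, nor the length of the train in Theorem \ref{T-GC}. In particular, we make no claim about box constraints fixed in advance. Anisotropy and stray fields are not included in \eqref{NLP}.
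\end{Rem}

\subsection{Function Spaces and Inequalities}

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$ and identify $\R^2$ with $\C$, with Wirtinger derivatives $\partial,\bar\partial$. Put $\omega=\alpha+\mathrm i\beta$ and
$$e=\tfrac12|\nabla m|^2,\qquad \Jac m=m\cdot(\partial_1m\times\partial_2m),\qquad \tau=\Delta m+|\nabla m|^2m,\qquad J=m\times .$$
Then $|\Jac m|\le e$ and $\|\Delta m\|_2^2=\|\tau\|_2^2+\|\nabla m\|_4^4$, and the equation reads
\begin{equation}\label{EP}
m_t=(\alpha+\beta J)\big(\tau+u-(u\cdot m)m\big).
\end{equation}
For $u=0$ we speak of the \emph{free flow}. It satisfies $\frac{d}{dt}E=-\alpha\|\tau\|_2^2$.

Given $\nu$, choose oriented orthonormal coordinates with $\nu=e_3$, identify $\nu^\perp$ with $\C$, and set
$$w=\frac{m_1+\mathrm i m_2}{1+m_3},\qquad f=\frac1w .$$
Thus $w=0$ at $\nu$ and $f=0$ at $-\nu$. In both charts $J$ is multiplication by $\mathrm i$. For $u=h(t)\nu$, equation \eqref{EP} becomes
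\begin{equation}\label{ST}
w_t=\omega\Big(\Delta w-\frac{8\bar w\,\partial w\,\bar\partial w}{1+|w|^2}-hw\Big),
\end{equation}
and $f$ solves the same equation with $-h$ in place of $h$.

\begin{Pro}[see \cite{CF,PS1,PS}]\label{P-LT}
Let $m_0$ satisfy \eqref{IC} and let $u\in L^2_{\rm loc}([0,\infty);H^1(\Omega))$. There is a unique regular solution on a maximal interval $[0,T^*)$, and $\int_0^{T^*}\|\nabla m\|_4^4\,dt=\infty$ if $T^*<\infty$. For $T<T^*$ its norm in $\mathcal M$ is bounded in terms of $T$, $m_0$, $\|u\|_{L^2(0,T;H^1)}$ and $\int_0^T\|\nabla m\|_4^4\,dt$. On sets of controls where these quantities are bounded, $m\in\mathcal M$ depends continuously on $u$.
\end{Pro}

This is \cite[Theorem 2.1]{PS1} together with the proofs of \cite[Theorem 2.2 and Lemma 4.2]{PS}. Those papers take $\alpha=\beta=1$, but their energy estimates use only $\alpha>0$. If $u$ is smooth, parabolic regularity for the semilinear equation \eqref{ST} shows that $m$ is smooth on $\overline\Omega\times(0,T^*)$. By a \emph{state} we mean a map in $C^\infty(\overline\Omega;\Sp)$ with zero normal derivative.

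\begin{Lem}\label{L-SE}
\begin{enumerate}[(i)]
\item Let $M\in\mathcal M$ take values in $\Sp$, satisfy the Neumann condition, and solve $M_t=\alpha\Delta M+\beta M\times\Delta M+\sum_iB(t,M)(\partial_iM,\partial_iM)$. Suppose that the bilinear form $B$ and its derivative in $M$ are bounded. Then
\begin{equation}\label{H2}
\frac{d}{dt}\|\Delta M\|_2^2\le C\,\|\nabla M\|_2^2\,\|\Delta M\|_2^4 .
\end{equation}
\item Let $U'\Subset U$ be relatively open in $\overline\Omega$. If $m$ is a state and $\int_Ue$ is small enough, then
\begin{equation}\label{SEE}
\|m-\nu\|_{H^2(U')}\le C\big(\|m-\nu\|_{H^1(U)}+\|\tau\|_2\big).
\end{equation}
\item Let $f_t-\omega\Delta f=\Gamma(t,f)\,\partial f\,\bar\partial f$ on $B_{2R}\times[0,\ell]$, where $\ell\le1$. Each spatial derivative of $f$ is bounded on $B_R\times[0,\ell]$ in terms of $R$, of $\sup_t\|f(t)\|_{H^2(B_{2R})}$, and of bounds for finitely many derivatives of $f(0)$ and of $\Gamma(t,\cdot)$.
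\end{enumerate}
\end{Lem}

\begin{proof}
(i) Testing the gradient of the equation with $-\nabla\Delta M$ gives
$$\tfrac12\tfrac{d}{dt}\|\Delta M\|_2^2+\alpha\|\nabla\Delta M\|_2^2\le C\big(\|\nabla M\|_\infty\|\Delta M\|_2+\|\nabla M\|_6^3\big)\|\nabla\Delta M\|_2 .$$
By \cite[Proposition 2.1]{PS}, $\|\nabla M\|_\infty^2\le C\|\nabla M\|_2\|\nabla\Delta M\|_2$ and $\|\nabla M\|_6^3\le C\|\nabla M\|_2\|\Delta M\|_2^2$. Young's inequality gives \eqref{H2}.

(ii) Apply the $H^2$ estimate for the Neumann problem to $\chi(m-\nu)$, where $\chi$ is a cutoff. The embedding $W^{1,1}\subset L^2$ gives
$$\|\chi|\nabla m|^2\|_2\le C\|\nabla m\|_{L^2(U)}\big(\|\chi\nabla^2m\|_2+\|\nabla m\|_{L^2(U)}\big),$$
so the nonlinear term can be absorbed.

(iii) The right-hand side is bounded in every $L^p$ with $p<\infty$. Apply the interior $L^p$ estimates for the parabolic operator $\partial_t-\omega\Delta$, differentiate in space, and repeat.
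\end{proof}

\begin{Lem}\label{L-SM}
There are $E_0,C,c>0$ with the following property. If $m_0$ satisfies \eqref{IC} and $E(m_0)\le E_0$, then the free flow is global and converges exponentially in $H^2$ to a constant $m_\infty$. Moreover $\|m(t)-m_\infty\|_2\le CE(m_0)^{1/2}e^{-ct}$.
\end{Lem}

\begin{proof}
Since $\|\nabla m\|_4^4\le CE\|\Delta m\|_2^2$, we have $\|\Delta m\|_2^2\le2\|\tau\|_2^2$ for small $E_0$. Hence $E'\le-\frac\alpha2\|\Delta m\|_2^2\le-2cE$, and $\int_t^{T^*}\|\Delta m\|_2^2\le CE(m_0)e^{-2ct}$. Proposition \ref{P-LT} gives $T^*=\infty$. The bound $\|m_t\|_2\le|\omega|\|\Delta m\|_2$ gives the convergence in $L^2$, with the stated rate. Finally, \eqref{H2} and Gronwall's inequality give $\|\Delta m(t+1)\|_2^2\le C\int_t^{t+1}\|\Delta m\|_2^2$.
\end{proof}

\section{Bubbles and Excess Energy}\label{S-B}

\subsection{Bubbles}

A \emph{bubble} with centre $b\in\C$ and scale $\lambda>0$ is a map $Q:\R^2\to\Sp$ obtained by a rotation of the sphere from $w=\lambda/(x-b)$ or from $w=\lambda/(\bar x-\bar b)$. Its degree is $1$ in the first case and $-1$ in the second, and its energy is $4\pi$. Let $q=Q(\infty)$ and $\Theta(x)=(\lambda^2+|x-b|^2)/\lambda$. Then
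\begin{equation}\label{BU}
|Q(x)-Q(x')|^2=\frac{4|x-x'|^2}{\Theta(x)\Theta(x')},\qquad |Q-q|^2=\frac{4\lambda}{\Theta},\qquad|\nabla Q|^2=\frac{8}{\Theta^2}.
\end{equation}

\begin{Pro}[see {\cite[Theorem 2.4]{BMS}}]\label{P-RI}
There is an absolute constant $C$ such that every finite energy map $m:\R^2\to\Sp$ of degree $\pm1$ admits a bubble $Q$ of the same degree with
$$\int_{\R^2}|\nabla(m-Q)|^2\le C\Big(\int_{\R^2}|\nabla m|^2-8\pi\Big).$$
\end{Pro}

The next lemma says that the scale of a bubble can be read off from its tail on a single annulus, however far from the core.

\begin{Lem}\label{L-TA}
There is an absolute constant $\delta_0>0$ with the following property. Let $Q,Q'$ be bubbles with centres $b,b'$ and scales $\lambda,\lambda'$. Let $\rho\ge\lambda$ and $A=B_{2\rho}(b)\setminus B_\rho(b)$. Suppose that for some $c\in\R^3$ we have $|Q-Q'-c|\le\delta_0\lambda/\rho$ on a set $S\subset A$ with $|S|\ge|A|/2$. Then $\lambda/2\le\lambda'\le2\lambda$ and $|b'-b|\le\rho$.
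\end{Lem}

\begin{proof}
Normalize $b=0$ and $\rho=1$. If $x,x'\in S$ and $|x-x'|\ge\frac12$, then $|Q(x)-Q(x')|\ge\lambda/5$. So \eqref{BU} gives $\Theta'(x)\Theta'(x')=(1+O(\delta_0))\Theta(x)\Theta(x')$. Since $|S|\ge3\pi/2$, each point of $S$ belongs to a triple in $S$ with mutual distances at least $\frac12$. It follows that $\Theta'=(1+O(\delta_0))\Theta$ on $S$.

The polynomial $\lambda(\Theta'-\Theta)$ is therefore $O(\delta_0)$ on $S$. By compactness, a polynomial of degree at most two whose largest coefficient has modulus one cannot be arbitrarily small on half of $A$. Hence all coefficients of $\lambda(\Theta'-\Theta)$ are $O(\delta_0)$. In particular $\lambda/\lambda'-1$ and $\lambda b'/\lambda'$ are $O(\delta_0)$.
\end{proof}

\subsection{Excess Energy}\label{SS-EX}

Fix $\nu\in\Sp$, distinct points $a_1,\dots,a_n\in\Omega$ and signs $s_1,\dots,s_n\in\{\pm1\}$. Fix $r>0$ such that the discs $B_{4r}(a_j)$ are disjoint and contained in $\Omega$. We write $\zeta_j(x)=x$ if $s_j=1$ and $\zeta_j(x)=\bar x$ if $s_j=-1$.

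Let $\sigma=\sum_js_j\chi_j$, where $\chi_j\in C_c^\infty(B_{2r}(a_j);[0,1])$ equals $1$ on $B_r(a_j)$, and put $\Omega'=\Omega\setminus\bigcup_jB_{2r}(a_j)$. The \emph{excess} of a state is
\begin{equation}\label{EX}
\F(m)=\int_\Omega g\,dx,\qquad g=e-\sigma\Jac m+\mathbf 1_{\Omega'}|m-\nu|^2\ \ge\ (1-|\sigma|)\,e .
\end{equation}
It localizes the defect in the Belavin-Polyakov inequality \cite{BP}. The corresponding splitting of the energy was used for the heat flow by Topping \cite{To}. For a small $\theta_0>0$, let $\N$ be the set of states with
$$\F(m)\le\theta_0\qquad\text{and}\qquad\Big|\int_{B_{2r}(a_j)}e-4\pi\Big|\le1\quad\text{for all }j .$$
The number $\theta_0$ and the constants in the next lemma depend only on $\Omega$ and on the data just fixed.

\begin{Lem}\label{L-DE}
If $\theta_0$ is small enough, every $m\in\N$ has the following properties.
\begin{enumerate}[(i)]
\item We have $|\int_{B_{2r}(a_j)}e-4\pi|\le C\F\le\frac12$, and there are bubbles $Q_j$ of degree $s_j$ with
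\begin{equation}\label{DE0}
\int_{B_{2r}(a_j)}|\nabla(m-Q_j)|^2+\int_{\R^2\setminus B_{2r}(a_j)}|\nabla Q_j|^2\le C_0\F .
\end{equation}
We call any such $Q_1,\dots,Q_n$ bubbles of $m$, and write $b_j,\lambda_j,q_j$ for their parameters.
\item If $b_j\in B_{r/2}(a_j)$ for all $j$, and $v=m-\nu-\sum_j(Q_j-q_j)$, then
\begin{align}
\|v\|_{H^1}^2+\sum_j\lambda_j^2+\sum_j\lambda_j|q_j-\nu|^2&\le C\F,\label{DE1}\\
\|\nabla m\|_4^4&\le C\Big(\|\tau\|_2^2+\sum_j\lambda_j^{-2}\Big),\label{DE2}\\
\|g\|_2^2&\le C\F\,\big(\F+\|\tau\|_2^2\big).\label{DE3}
\end{align}
\end{enumerate}
\end{Lem}

By (i) and continuity, a regular solution with smooth control that starts in $\N$ stays in $\N$ as long as $\F\le\theta_0$.

\begin{proof}
(i) On some circle $\partial B_\rho(a_j)$ with $2r<\rho<3r$, the squared $H^1$ norm of $m-\nu$ is at most $C\F$. Interpolating radially in the chart $w$, we extend $m$ from $B_\rho(a_j)$ to a map $\widetilde m$ on $\R^2$ that equals $\nu$ outside $B_{4r}(a_j)$. Its energy outside $B_{2r}(a_j)$ is at most $C\F$. On $B_{2r}(a_j)$ we have $0\le e-s_j\Jac m\le2g$. Hence
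$$0\le \tfrac12\int_{\R^2}|\nabla\widetilde m|^2-4\pi s_j\deg\widetilde m\le C\F .$$
The definition of $\N$ now forces $\deg\widetilde m=s_j$. This gives the first claim, and Proposition \ref{P-RI} gives \eqref{DE0}.

(ii) The integral of $|\nabla Q_j|^2$ outside $B_{3r}(b_j)$ equals $8\pi\lambda_j^2/(\lambda_j^2+9r^2)$, so $\lambda_j^2\le C\F$. By \eqref{BU} and \eqref{DE0}, $\|\nabla v\|_2^2+\|v\|_{L^2(\Omega')}^2\le C\F$. Poincar\'e's inequality gives $\|v\|_{H^1}^2\le C\F$.

Put $c=\nu-q_j$. Using the $L^4$ norm of $v$, we see that the mean of $|m-Q_j-c|$ over $B_{\lambda_j}(b_j)$ is at most $C(\F/\lambda_j)^{1/2}$. Since $|m|=|Q_j|=1$, the same bound holds for the mean of $\big|2Q_j\cdot c+|c|^2\big|$. This last mean is at least $|c|/C$, because $1$ and the components of $Q_j$ are linearly independent on that disc. This proves \eqref{DE1}.

Ladyzhenskaya's inequality gives
$$\|\nabla v\|_4^4\le C\F\,\|\nabla v\|_{H^1}^2\le C\F\Big(\|\tau\|_2^2+\|\nabla m\|_4^4+\sum_j\lambda_j^{-2}\Big).$$
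Since $\|\nabla Q_j\|_4^4\le C\lambda_j^{-2}$, we obtain \eqref{DE2} by absorption.

We turn to \eqref{DE3}. Outside $\bigcup_jB_{2r/3}(a_j)$, the squared $H^1$ norm of $m-\nu$ is at most $C\F$, by \eqref{DE1}. So \eqref{SEE} and Ladyzhenskaya's inequality give \eqref{DE3} for the part of the integral outside $\bigcup_jB_r(a_j)$.

On $B_{2r}(a_j)$ put $\psi=\partial_1m+s_jJ\partial_2m$. Then $|\psi|^2=2(e-s_j\Jac m)\le4g$, and $|\psi|^2=2g$ on $B_r(a_j)$. For a tangent field $V$ along $m$, let $\nabla_iV$ be the tangential part of $\partial_iV$. We have $(\nabla_1-s_jJ\nabla_2)\psi=\tau$ and $[\nabla_1,\nabla_2]=-(\Jac m)J$. For $V=\chi_j\psi$, integration by parts gives
$$\int|\nabla_1V|^2+|\nabla_2V|^2+s_j(\Jac m)|V|^2=\int|(\nabla_1-s_jJ\nabla_2)V|^2\le2\|\tau\|_2^2+C\F .$$
Now $s_j\Jac m\ge-\frac12|\psi|^2$, and the integral of $|\psi|^4$ over $B_{2r}(a_j)\setminus B_r(a_j)$ has already been estimated. Therefore
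$$\|V\|_4^4\le C\F\,\big\|\nabla|V|\big\|_2^2\le C\F\big(\|\tau\|_2^2+\F+\|V\|_4^4\big).$$
Absorbing the last term completes the proof.
\end{proof}

\section{Global Regular Solution and Existence of Optimum}\label{S-GR}

\subsection{Short Pulses}

Let $\D_\kappa$ be the M\"obius transformation $w\mapsto\kappa^{\omega/\alpha}w$ of $\Sp$, where $0<\kappa\le1$. It multiplies $|w|$ by $\kappa$, and its inverse has Lipschitz constant $1/\kappa$. During the pulse \eqref{PU} we put $M(t)=\D_{\kappa(t)}^{-1}\circ m(t)$. This removes the last term of \eqref{ST}, so that
\begin{equation}\label{CO}
M_t=d\D_\kappa^{-1}\big[(\alpha+\beta J)\tau(m)\big],\qquad|M_t|\le|\omega|\,\kappa^{-1}|\tau(m)| .
\end{equation}

\begin{Lem}\label{L-SP}
Let $m^0$ be a state and $\gamma\in(0,1)$. For small $\ell$, the solution that starts at $m^0$ and is driven by \eqref{PU} is regular on $[0,\ell]$. As $\ell\to0$, we have $m(\ell)\to\D_\gamma m^0$ in $H^2(\Omega)$ and in $C^\infty_{\rm loc}(\Omega)$. The threshold for $\ell$ and the convergence in $H^1$ are uniform in $\nu$.
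\end{Lem}

\begin{proof}
The differential of $\D_\kappa$ commutes with $J$. So by \eqref{CO} and the chain rule, $M$ solves an equation as in Lemma \ref{L-SE}(i), with bounds that depend on $\gamma$ but not on $\ell$ or $\nu$. Thus $\frac d{dt}\|\Delta M\|_2^2\le C\|\Delta M\|_2^6$ and $\|M_t\|_2\le C\|\Delta M\|_2$. For small $\ell$ the solution therefore exists on $[0,\ell]$. Moreover $M(t)\to m^0$ in $L^2$, and $\|\Delta M(t)\|_2\le\|\Delta m^0\|_2+o(1)$, uniformly for $t\le\ell$. This gives convergence in $H^2$, and by interpolation the uniformity in $H^1$.

In particular $M(t)\to m^0$ uniformly. Near any given point of $\Omega$, the map $M$ thus stays in a bounded part of one of the two charts. Lemma \ref{L-SE}(iii) then bounds all its spatial derivatives there, which gives the convergence in $C^\infty_{\rm loc}$.
\end{proof}

\subsection{Rounding the Cores}

A point $y\in\Sp$ is a \emph{good value} of a state $m$ if it is a regular value and $y\notin m(\partial\Omega)$. By Sard's theorem almost every point is good. A good value has finitely many preimages, each of which carries the sign of $\Jac m$.

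\begin{Def}\label{D-WP}
In the setting of Subsection \ref{SS-EX}, a sequence $m^k\in\N$ is well prepared at scale $\ep_k\to0$ if $\F(m^k)\to0$ and
$$\Big\|m^k-\nu-\sum_j(P_j^k-\nu)\Big\|_4=o(\ep_k^{1/2}).$$
Here the $P_j^k$ are bubbles with value $\nu$ at infinity, whose scales $\lambda_j^k$ are comparable to $\ep_k$ and whose centres $b_j^k$ stay in a compact subset of $B_{r/2}(a_j)$.
\end{Def}

\begin{Pro}\label{P-RO}
Let $-\nu$ be a good value of a state $m^0$, with $n\ge1$ preimages $a_j$ of signs $s_j$. Let $r$ be as in Subsection \ref{SS-EX}. Then there is a well prepared sequence whose members are reached from $m^0$ along regular solutions, by finite trains with direction $\nu$, in times that tend to zero.
\end{Pro}

\begin{proof}
For an invertible real-linear map $Ly=Ay+B\bar y$ of $\C$, let $m_L:\R^2\to\Sp$ be the map with $f=L$. Consider a state $m$ for which $-\nu$ is good, with preimages $a_j'$ and differentials $df(a_j')=\Lambda L_j$, where $\Lambda>0$. We then say that $m$ has \emph{shape} $L=(L_1,\dots,L_n)$.

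Let $\gamma\to0$ through values with $\gamma^{\omega/\alpha}=\gamma$, and put $\ep=\gamma/\Lambda$. The map $\D_\gamma m$ has coordinate $f/\gamma$. Therefore
\begin{equation}\label{ZO}
(\D_\gamma m)(a_j'+\ep\,\cdot\,)\to m_{L_j}\ \text{ in }C^\infty_{\rm loc},\qquad
|\nabla^i(\D_\gamma m-\nu)|\le\frac{C(m)\,\ep}{(\ep+\min_j|x-a_j'|)^{i+1}},\quad i=0,1,2 .
\end{equation}

\emph{Step 1: one pulse and one pause.} Define a vector field $X$ on shapes by
\begin{equation}\label{ODE}
\dot A_j=-8\omega|B_j|^2A_j,\qquad\dot B_j=-8\omega|A_j|^2B_j .
\end{equation}
Let $\mathcal K$ be a compact set of shapes. We claim that there are $\varsigma_0,C>0$, depending on $\mathcal K$ but not on the state, with the following property. From a state of shape $L\in\mathcal K$, and for any $0<\varsigma\le\varsigma_0$, one can reach a state of a shape $L'$ with
\begin{equation}\label{EU}
|L'-L-\varsigma X(L)|\le C\varsigma^2 .
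\end{equation}
The time used and the displacement of the $n$ preimages can be made arbitrarily small.

Apply a pulse of ratio $\gamma$ and of very short duration. By Lemma \ref{L-SP}, \eqref{ZO} and dominated convergence, we obtain states $m^\ep$ with $m^\ep(a_j'+\ep\,\cdot\,)\to m_{L_j}$ in $C^\infty_{\rm loc}$. For small $\ep$ they satisfy
$$E(m^\ep)+\ep^2\|\Delta m^\ep\|_2^2\le C,\qquad m^\ep\cdot\nu\ge0\ \text{ outside }\bigcup_jB_{R\ep}(a_j'),$$
where $C$ and $R$ depend only on $\mathcal K$. By \eqref{H2}, the free flow from $m^\ep$ is regular, with $\|\Delta m(t)\|_2\le C/\ep$, for $t\le\varsigma_0\ep^2$. In this interval $\|m(t)-m^\ep\|_2\le C\varsigma_0\ep$. Agmon's inequality $\|\cdot\|_\infty^2\le C\|\cdot\|_2\|\cdot\|_{H^2}$ then gives $\|m(t)-m^\ep\|_\infty^2\le C\varsigma_0$.

For small $\varsigma_0$ it follows that $m(t)$ omits $-\nu$ outside the discs $B_{R\ep}(a_j')$, and stays away from $\nu$ on $B_{2R\ep}(a_j')$. The rescaled coordinate $F(y,t')=f(a_j'+\ep y,\ep^2t')$ is thus bounded in $H^2(B_{2R})$ and solves \eqref{ST} with $h=0$. By Lemma \ref{L-SE}(iii) and the equation, its space and time derivatives are bounded on $B_R\times[0,\varsigma_0]$ in terms of $\mathcal K$. If $\ep$ is small enough, depending on $\varsigma$, Taylor's formula in time gives
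$$F(y,\varsigma)=L_jy-8\varsigma\omega A_jB_j\,\frac{\overline{L_jy}}{1+|L_jy|^2}+O(\varsigma^2)\qquad\text{in }C^2(B_R).$$
This map is $C^1$-close to $L_j$. So it has exactly one zero in $B_R$, which is nondegenerate and lies at distance $O(\varsigma^2)$ from the origin. Since $\overline{L_jy}=\bar B_jy+\bar A_j\bar y$, the differential at this zero satisfies \eqref{EU}.

\emph{Step 2: iteration.} Call a shape \emph{attainable} if it is a limit of shapes of states reached from $m^0$ by finite trains with direction $\nu$, where the times tend to zero and the preimages tend to the $a_j$. Attainable shapes form a closed set that contains the shape $L^0$ of $m^0$. By Step 1 and compactness, for each attainable $L$ and small $\varsigma$ there is an attainable $L'$ satisfying \eqref{EU}, with locally uniform constants.

Along \eqref{ODE} we have
$$\tfrac{d}{dt}|A_j|^2=\tfrac{d}{dt}|B_j|^2=-16\alpha|A_j|^2|B_j|^2 .$$
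Hence $\det L_j=|A_j|^2-|B_j|^2\neq0$ is conserved, the forward orbit of $L^0$ is relatively compact, and $\min(|A_j|,|B_j|)\to0$. Euler's method converges when each step carries an error $O(\varsigma^2)$. So the whole forward orbit is attainable, and so is any of its limit points $L^*$. Such a point has the form $L_j^*=c_j\zeta_j$ with $c_j\in\C\setminus\{0\}$.

\emph{Step 3: conclusion.} Take a reached state $m$ of shape $L$ near $L^*$, with preimages $a_j'$ near $a_j$. Let $P_j$ be the bubble with $f=L_j^*(x-a_j')/\ep$, whose scale is $\ep/|c_j|$. By \eqref{ZO} and dominated convergence, as $\gamma\to0$,
\begin{gather*}
\F(\D_\gamma m)\to\sum_j\frac{8\pi\min(|A_j|,|B_j|)^2}{|\det L_j|},\qquad
\int_{B_{2r}(a_j)}e(\D_\gamma m)\to4\pi\,\frac{|A_j|^2+|B_j|^2}{|\det L_j|},\\
\ep^{-2}\Big\|\D_\gamma m-\nu-\sum_j(P_j-\nu)\Big\|_4^4\to\sum_j\|m_{L_j}-m_{L_j^*}\|_{L^4(\R^2)}^4 .
\end{gather*}
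As $L\to L^*$, these three limits tend to $0$, $4\pi$ and $0$. Lemma \ref{L-SP} and a diagonal choice give the required sequence.
\end{proof}

\subsection{Compression of the Bubbles}

We first compute how a uniform field changes the excess.

\begin{Lem}\label{L-EE}
Along a smooth solution with $u=h(t)\nu$ and $h\ge0$,
\begin{equation}\label{EE}
\frac{d\F}{dt}+2\alpha h\F+\frac{3\alpha}4\|\tau\|_2^2\le C\F+\alpha h\int_\Omega g\,|m-\nu|^2dx .
\end{equation}
\end{Lem}

\begin{proof}
The derivative of $\F$ is linear in $m_t$, so we treat the two parts of \eqref{EP} separately.

The part $V=(\alpha+\beta J)\tau$ changes $E$ at the rate $-\alpha\|\tau\|_2^2$. It changes $\Jac m$ at the rate $\partial_1(m\cdot V\times\partial_2m)+\partial_2(m\cdot\partial_1m\times V)$. The smooth nonnegative function $1-|\sigma|$ satisfies $|\nabla\sigma|^2\le C(1-|\sigma|)$. So, by \eqref{EX}, the remaining terms of $\F$ contribute at most
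$$C\int_\Omega|\nabla\sigma||\nabla m||V|+2\int_{\Omega'}|m-\nu||V|\le C\F^{1/2}\|\tau\|_2\le\tfrac\alpha4\|\tau\|_2^2+C\F .$$

The other part is the conformal motion $w_t=-\omega hw$ of the target. It changes both $e$ and $\Jac m$ at the relative rate $-2\alpha h\,m\cdot\nu$, and $|m-\nu|^2$ at the relative rate $-\alpha h(1+m\cdot\nu)$. Since $m\cdot\nu=1-\frac12|m-\nu|^2$, both rates are at most $-2\alpha h+\alpha h|m-\nu|^2$.
\end{proof}

The next proposition is the key estimate. A single pulse, whose duration does not depend on $\gamma$, shrinks the bubbles by the factor $\gamma$ and the excess by the factor $\gamma^2$. After that the bubbles keep their size.

\begin{Pro}\label{P-CP}
Let $(m^k)$ be well prepared. For every sufficiently large $k$ and every $T>0$, the following holds for all sufficiently small $\gamma$. Start at $m^k$, apply the pulse with direction $\nu$, ratio $\gamma$ and duration $\ep_k^2$, and then follow the free flow for time $T$. The solution is regular and stays in $\N$. If $t\in[0,T]$ is counted from the end of the pulse, then
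\begin{equation}\label{CP}
\F(m(t))\le e^{Ct}\gamma^2,\qquad \tfrac14\gamma\lambda_j^k\le\lambda_j\le4\gamma\lambda_j^k,\qquad|b_j-b_j^k|\le2\lambda_j^k
\end{equation}
for every choice of bubbles of $m(t)$.
\end{Pro}

\begin{proof}
We take $k$ so large that $\overline{B}_{2\lambda_j^k}(b_j^k)\subset B_{r/2}(a_j)$.

\emph{Step 1: during the pulse.} In this step time is counted from the start of the pulse, and constants depend neither on $k$ nor on $\gamma$. Write $\ep=\ep_k$ and $P_j=P_j^k$. Choose $\theta=\theta_k\to0$ with
$$\ep\le\theta,\qquad\F(m^k)\le\theta^4,\qquad\Big\|m^k-\nu-\sum_j(P_j-\nu)\Big\|_4\le\theta\ep^{1/2}.$$
Consider the largest initial subinterval of $[0,\ep^2]$ on which the solution is regular and
\begin{equation}\label{BS}
Y(t):=\kappa^{-2}\F(m(t))+\frac\alpha2\int_0^t\kappa^{-2}\|\tau\|_2^2\le\theta^2 .
\end{equation}
On this interval $m(t)\in\N$. By \eqref{CO} and the Cauchy-Schwarz inequality,
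\begin{equation}\label{ML}
\|M(t)-m^k\|_2\le C\theta\ep .
\end{equation}

We first locate the bubbles $Q_j$ of $m(t)$. Let $A$ be the annulus with centre $b_j^k$ and radii $\lambda_j^k$ and $2\lambda_j^k$. Then $\|m^k-P_j\|_{L^2(A)}\le C\theta\ep$. By \eqref{ML}, $|M-P_j|\le C\theta$ on three quarters of $A$. The map $P_j$ satisfies $|w|\le1$ on $A$, and $\D_\kappa$ is $C\kappa$-Lipschitz on $\{|w|\le2\}$. Hence $|m-\D_\kappa P_j|\le C\kappa\theta$ on the same set.

By \eqref{DE0}, \eqref{BS} and Poincar\'e's inequality, there is also a constant vector $c$ with $|m-Q_j-c|\le C\kappa\theta$ on three quarters of $A$. Now $\D_\kappa P_j$ is a bubble with centre $b_j^k$ and scale $\kappa\lambda_j^k$. For large $k$, Lemma \ref{L-TA} with $\rho=\lambda_j^k$ therefore gives
\begin{equation}\label{SC}
\tfrac12\kappa\lambda_j^k\le\lambda_j\le2\kappa\lambda_j^k,\qquad|b_j-b_j^k|\le\lambda_j^k .
\end{equation}
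In particular, Lemma \ref{L-DE}(ii) applies.

Next we show that
\begin{equation}\label{L4}
\|m-\nu\|_4^4\le C\kappa^2\ep^2 .
\end{equation}
We have $\|m^k-\nu\|_4^4\le C\ep^2$ and $|M-m^k|\le2$, so \eqref{ML} gives $\|M-\nu\|_4^4\le C\ep^2$. Thus the set $Z=\{|M-\nu|>1\}$ has measure at most $C\ep^2$. Outside $Z$ we have $|m-\nu|\le C\kappa|M-\nu|$, which gives \eqref{L4} for the integral over $\Omega\setminus Z$.

Outside $Z'=Z\cup\bigcup_jB_\ep(b_j)$, the remainder $v$ of Lemma \ref{L-DE} satisfies $|v|\le C_1\kappa$, by \eqref{BU} and \eqref{SC}. The set $Z'$ has measure at most $C\ep^2\le|\Omega|/2$. The Sobolev-Poincar\'e inequality, H\"older's inequality and \eqref{DE1} give
$$\|(|v|-C_1\kappa)_+\|_4\le C\|\nabla v\|_{L^{4/3}(Z')}\le C\ep^{1/2}\kappa .$$
Hence $\int_Z|v|^4\le C\kappa^4\ep^2$. Since $\|Q_j-q_j\|_4^4\le C\lambda_j^2\le C\kappa^2\ep^2$, we obtain \eqref{L4}.

By \eqref{PU} we have $h\kappa\le C\ep^{-2}$. So \eqref{DE3} and \eqref{L4} bound the last term of \eqref{EE}:
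$$\alpha h\int_\Omega g|m-\nu|^2\le\alpha h\|g\|_2\|m-\nu\|_4^2\le\frac C\ep\,\F^{1/2}\big(\F^{1/2}+\|\tau\|_2\big)\le\frac\alpha4\|\tau\|_2^2+\frac{C}{\ep^2}\F .$$
Since $(\kappa^{-2})'=2\alpha h\kappa^{-2}$, it follows that $Y'\le C\ep^{-2}Y$. Therefore $Y\le C\theta^4\le\theta^2/2$ for large $k$, and equality in \eqref{BS} is never reached. By \eqref{DE2}, \eqref{BS} and \eqref{SC}, the integral $\int\|\nabla m\|_4^4\,dt$ stays finite. By Proposition \ref{P-LT}, the solution is regular on all of $[0,\ep^2]$ and satisfies \eqref{BS} and \eqref{SC} there.

\emph{Step 2: after the pulse.} Now count time from the end of the pulse. The constant $K$ may depend on $k$ and $T$, but not on $\gamma$. We have $\F(m(0))\le\gamma^2$. As long as the solution is regular and $t\le T$, Lemma \ref{L-EE} with $h=0$ gives
\begin{equation}\label{FF}
\F(m(t))+\frac\alpha2\int_0^t\|\tau\|_2^2\le e^{Ct}\gamma^2,\qquad\text{and hence}\qquad\|m(t)-m(0)\|_2\le K\gamma .
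\end{equation}
So $m(t)\in\N$ for small $\gamma$. Let $Q_j^0$ be bubbles of $m(0)$, with parameters $b_j^0,\lambda_j^0$, and let $Q_j$ be bubbles of $m(t)$. By \eqref{SC}, $\gamma/K\le\lambda_j^0\le K\gamma$.

Consider the disjoint annuli $B_{2\rho}(b_j^0)\setminus B_\rho(b_j^0)$ with $\rho=2^i\lambda_j^0\le\gamma^{1/2}$, $i=0,1,\dots$. There are at least $|\log\gamma|/K$ of them. By \eqref{FF}, one of them, say $A$, satisfies $\|m(t)-m(0)\|_{L^2(A)}\le K\gamma|\log\gamma|^{-1/2}$. Together with \eqref{DE0} and Poincar\'e's inequality, this gives a constant vector $c$ with
$$\|Q_j^0-Q_j-c\|_{L^2(A)}\le K\gamma\,\big(|\log\gamma|^{-1/2}+\gamma^{1/2}\big)=o(\lambda_j^0).$$
Thus $|Q_j^0-Q_j-c|=o(\lambda_j^0/\rho)$ on half of $A$. For small $\gamma$, Lemma \ref{L-TA} yields $\lambda_j^0/2\le\lambda_j\le2\lambda_j^0$ and $|b_j-b_j^0|\le\gamma^{1/2}$. With \eqref{SC} this proves \eqref{CP}. Finally, \eqref{DE2}, \eqref{FF} and Proposition \ref{P-LT} show that the solution is regular on $[0,T]$.
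\end{proof}

\begin{proof}[Proof of Theorem \ref{T-GR}]
Let $m^{\rm f}$ be the free flow from $m_0$, and take times $t_i\downarrow0$ in its interval of existence. For almost every $\nu$, the point $-\nu$ is a good value of all the states $m^{\rm f}(t_i)$. Fix such a $\nu$, choose $t_i<\delta/2$, and apply no field before $t_i$.

If $m^{\rm f}(t_i)$ omits $-\nu$, then $E(\D_\gamma m^{\rm f}(t_i))\to0$ as $\gamma\to0$. By Lemmas \ref{L-SP} and \ref{L-SM}, one short pulse then gives a global regular solution. Otherwise Proposition \ref{P-RO} provides a well prepared sequence, and Proposition \ref{P-CP} with large $k$ proves (i).

For (ii), fix a large $k$, take $T=1$ and let $\gamma\to0$ in Proposition \ref{P-CP}. We claim that the final states form a well prepared sequence at scale $\gamma$. Indeed, \eqref{CP} and \eqref{DE1} give $\F\to0$, $\|v\|_4=O(\gamma)$ and $q_j\to\nu$. Let $P_j$ be the image of $Q_j$ under the smallest rotation that takes $q_j$ to $\nu$. Then
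$$\|(P_j-\nu)-(Q_j-q_j)\|_4\le C|q_j-\nu|\lambda_j^{1/2}=o(\gamma^{1/2}),$$
which proves the claim. Each member of the new sequence is reached by continuing the trajectory that leads to $m^k$ for at least one unit of time. Repeating the construction indefinitely gives a locally finite train and a global regular solution.
\end{proof}

\subsection{Existence of Optimal Control}

\begin{proof}[Proof of Theorem \ref{T-EOC}]
The set of pairs is not empty by Theorem \ref{T-GR}, and $\mathcal J$ is finite on it. The rest is the argument of \cite[Theorem 2.3]{PS}. Along a minimizing sequence, $u$ is bounded in $L^2(0,T;H^1)$ and $\nabla m$ is bounded in $L^4(0,T;L^4)$. By Proposition \ref{P-LT}, $m$ is bounded in $\mathcal M$. A subsequence converges weakly in $\mathcal M\times\mathcal X$. By the Aubin-Lions lemma, its states converge strongly in $C([0,T];H^1)\cap L^2(0,T;H^2)$. So the limit solves \eqref{NLP}, and it is a minimizer by weak lower semicontinuity.
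\end{proof}

\section{Global Control to a Uniform State}\label{S-GC}

\subsection{Renormalized Energy}

Let $N(x,y)=\log|x-y|+H(x,y)$ be the Neumann function of $\Omega$, defined by
$$\Delta_xN=2\pi\delta_y-\frac{2\pi}{|\Omega|},\qquad\frac{\partial N}{\partial\eta_x}=0,\qquad\int_\Omega N\,dx=0 .$$
The function $H$ is symmetric, and smooth on $\overline\Omega\times\Omega$. For $y$ near $\partial\Omega$, with mirror image $y^*$, the function $\log|x-y|+\log|x-y^*|$ has uniformly bounded normal derivative. Hence $H(x,y)=\log|x-y^*|+O(1)$ for such $y$. So $H$ is bounded above, and $H(y,y)\to-\infty$ as $y\to\partial\Omega$.

For $n$-tuples $b$ of distinct points of $\Omega$ define
\begin{equation}\label{PH}
\Phi(b)=\sum_{i<j}N(b_i,b_j)+\frac12\sum_jH(b_j,b_j)+\Big(1+\frac{n\pi}{2|\Omega|}\Big)\sum_j|b_j|^2 .
\end{equation}
This is a Coulomb energy of the kind used for Ginzburg-Landau vortices \cite{BBH}, except that all points have the same charge, whatever their signs $s_j$. It is bounded above, and it tends to $-\infty$ when two points collide or one point approaches $\partial\Omega$. Its superlevel sets are therefore compact.

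Given signs $s_j$, let $(\dd_j,\db_j)=(\partial,\bar\partial)$ if $s_j=1$ and $(\dd_j,\db_j)=(\bar\partial,\partial)$ if $s_j=-1$. Thus $\dd_j\zeta_j=1$ and $\db_j\zeta_j=0$. A superscript indicates the variable of differentiation. For $p\in\C^n$ put
\begin{equation}\label{WB}
W_{b,p}(x)=-2\sum_ip_i\,\dd_i^yN(x,b_i)=\frac{p_j}{\zeta_j(x-b_j)}+G_j(x),
\end{equation}
where the second equality defines a function $G_j$ that is smooth near $b_j$. The function $W_{b,p}$ is harmonic away from the poles and has zero normal derivative. Its renormalized energy is
$$\mathcal R(b,p)=-8\pi\sum_j\operatorname{Re}\big(\bar p_j\,\db_jG_j(b_j)\big).$$

\begin{Lem}\label{L-FD}
For every compact set $\mathcal K$ of $n$-tuples of distinct points of $\Omega$ there is $\mu\in(0,1)$ with the following property. Let $b\in\mathcal K$, let the signs $s_j$ be arbitrary, let all $p_j\ne0$, and suppose that $\mathcal R(b,p)\ge0$. Then some $y_0\in\C$ has exactly $n$ preimages $z_1,\dots,z_n$ under $W_{b,p}$ in $\overline\Omega$. They lie in $\Omega$ and satisfy
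$$s_j\det dW_{b,p}(z_j)>0,\qquad\Phi(z)\ge\Phi(b)+\mu .$$
\end{Lem}

\begin{proof}
By homogeneity we may assume $|p|=1$. All constants below depend only on $\mathcal K$.

We first compute the complex Hessian of $\Phi$ in the coordinates $\zeta_j(b_j)$. For $i\ne j$ we have $\db_j^{b_j}\dd_i^{b_i}\Phi=\db_j^x\dd_i^yN(b_j,b_i)$. For the diagonal entries, note that $\Delta_xH=-2\pi/|\Omega|$, and that $\bar\partial^x\partial^yH=\partial^x\bar\partial^yH$ at $x=y$ by symmetry. The coefficient in \eqref{PH} was chosen so that $\db_j^{b_j}\dd_j^{b_j}\Phi=1+\db_j^x\dd_j^yH(b_j,b_j)$. Comparing with \eqref{WB}, we find
\begin{equation}\label{LE}
\mathcal L:=\sum_{i,j}\bar p_jp_i\,\db_j^{b_j}\dd_i^{b_i}\Phi(b)=|p|^2+\frac{\mathcal R(b,p)}{16\pi}\ge1 .
\end{equation}

Choose $\rho_0$ such that the discs $B_{2\rho_0}(b_j)\subset\Omega$ are disjoint. The functions $G_j$ are bounded in $C^1(\overline B_{\rho_0}(b_j))$, and $W_{b,p}$ is bounded outside the discs $B_{\rho_0}(b_j)$. So for small $\xi\in\C\setminus\{0\}$, the equation $W_{b,p}(x)=1/\xi$ has no solution outside these discs. In the $j$-th disc, with $\zeta=\zeta_j(x-b_j)$, it is equivalent to
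$$\zeta=\xi p_j+\xi\zeta\,G_j(x).$$
By the contraction principle this has exactly one solution $x=z_j(\xi)$, and
$$0<|\zeta|\le2|\xi||p_j|,\qquad\zeta=\xi p_j+\xi^2p_jG_j(b_j)+O(|\xi|^3).$$
At this point $|\dd_jW_{b,p}|\ge(4|\xi|^2)^{-1}-C$ and $|\db_jW_{b,p}|\le C$. So the Jacobian has sign $s_j$.

Now expand $\Phi(z(\xi))$ by Taylor's formula, and average over a circle $|\xi|=\xi_0$. The terms in $\xi,\bar\xi,\xi^2,\bar\xi^2$ have mean zero, so the mean equals $\Phi(b)+\mathcal L\xi_0^2+O(\xi_0^3)$. By \eqref{LE} this is at least $\Phi(b)+\xi_0^2/2$ if $\xi_0$ is small. Take $\mu=\xi_0^2/2$, and $y_0=1/\xi$ for a point $\xi$ of the circle where $\Phi(z(\xi))$ is largest.
\end{proof}

\subsection{Removal of the Bubbles}

\begin{Pro}\label{P-OM}
From every state, a finite train of pulses leads along a regular solution to a state that omits a point of $\Sp$.
\end{Pro}

\begin{proof}
Let $\mathcal S$ be the set of states reached from the given one along regular solutions, by finitely many pulses of arbitrary directions and intervals of free flow. Let $n$ be the least number of preimages of a good value of a state in $\mathcal S$. Suppose that $n\ge1$. By the area formula,
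\begin{equation}\label{LB}
E(m)\ge\int_\Omega|\Jac m|\ge4\pi n\qquad\text{for all }m\in\mathcal S .
\end{equation}
Let $\Phi^*<\infty$ be the supremum of $\Phi(m^{-1}(y))$ over all $m\in\mathcal S$ and all good values $y$ of $m$ with exactly $n$ preimages. Let $\mu$ be given by Lemma \ref{L-FD} for $\mathcal K=\{\Phi\ge\Phi^*-1\}$.

Choose a state in $\mathcal S$ and a good value $-\nu$ with $n$ preimages $a_j$, of signs $s_j$, such that $\Phi(a)>\Phi^*-\mu$. Take $r$ so small that
\begin{equation}\label{NM}
\Phi>\Phi^*-\mu\quad\text{on }\prod_jB_r(a_j).
\end{equation}
We shall find a good value of a state in $\mathcal S$ that has exactly $n$ preimages, with $\Phi>\Phi^*$ there. This is a contradiction.

\emph{Step 1: almost harmonic states.} By Proposition \ref{P-RO}, the set $\mathcal S$ contains a well prepared sequence. Fix one member to which Proposition \ref{P-CP} applies. For any $T$ and small $\gamma$, the free flow in that proposition satisfies, by \eqref{LB} and Lemma \ref{L-DE}(i),
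$$\alpha\int_0^T\|\tau\|_2^2\,dt\le E(m(0))-4\pi n\le C\gamma^2 .$$
Here $C$ does not depend on $T$. Take $T=k$, choose $\gamma=\gamma_k$ small enough, and select a time at which $\|\tau\|_2$ is smallest. We obtain a new sequence $m^k\in\mathcal S\cap\N$ with
\begin{equation}\label{AH}
\gamma_k\to0,\qquad\F(m^k)\to0,\qquad\|\tau(m^k)\|_2=o(\gamma_k).
\end{equation}
All bubbles of $m^k$ have scales comparable to $\gamma_k$, and centres in a fixed compact subset of $B_{r/2}(a_j)$.

Compose each $m^k$ with a rotation, so that $\int_{\Omega'}m^k$ is a positive multiple of $\nu$. This does not increase $\F$. Hence the bubbles of the rotated map are rotations of bubbles of the original one, and \eqref{AH} and the bounds on the bubbles persist. The rotated maps need not belong to $\mathcal S$, but they have the same energies and the same preimage sets as the original ones, which is all we shall use.

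\emph{Step 2: the limit.} Put $\delta_k=\max\{\gamma_k,\F(m^k)^{1/2}\}$. Choose bubbles $Q_j$ of $m^k$ and let $v$ be the remainder. Pass to a subsequence along which $\gamma_k/\delta_k$ and $\lambda_j/\delta_k$ converge, the centres converge to points $b_j$, the rotations defining the $Q_j$ converge, and $v/\delta_k$ converges weakly in $H^1(\Omega)$.

If $\lim\lambda_j/\delta_k>0$, then $q_j\to\nu$ by \eqref{DE1}. So in all cases $(Q_j-q_j)/(2\delta_k)$ converges smoothly away from $b_j$ to $p_j/\zeta_j(x-b_j)\in\C=\nu^\perp$, where $|p_j|=\lim\lambda_j/\delta_k$.

By \eqref{SEE}, the maps $(m^k-\nu)/(2\delta_k)$ are bounded in $H^2$ on compact subsets of $\overline\Omega\setminus\{b_1,\dots,b_n\}$. They therefore converge uniformly and in $H^1$ on these sets. Since $|m^k|=1$, the limit $W$ takes values in $\nu^\perp$. If $w_k$ is the stereographic coordinate of $m^k$, then $W_k=w_k/\delta_k$ converges to $W$ in the same sense.

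Since $\Delta m^k=\tau(m^k)-|\nabla m^k|^2m^k$, it follows from \eqref{AH} that $W$ is weakly harmonic away from the $b_j$, with zero normal derivative. Moreover $W-W_{b,p}\in H^1(\Omega)$. Smooth functions that vanish near finitely many points are dense in $H^1(\Omega)$. Hence $W-W_{b,p}$ is constant. By \eqref{DE3} and \eqref{AH} we also have, for small $\rho$,
\begin{equation}\label{EQ}
\int_{B_\rho(b_j)}g(m^k)\le C\rho\,\delta_k^2 .
\end{equation}

Suppose that $\gamma_k/\delta_k\to0$. Then $p=0$, so $W$ is constant. Its mean over $\Omega'$ vanishes by our choice of rotations, so $W=0$. Together with \eqref{EQ} this gives $\F(m^k)=o(\delta_k^2)$, which contradicts the definition of $\delta_k$. Therefore $\delta_k$ is comparable to $\gamma_k$, and all $p_j\ne0$.

\emph{Step 3: the renormalized energy is nonnegative.} Fix a small $\rho$, and put $B_j=B_\rho(b_j)$. By Stokes' theorem,
$$\int_{B_j}\Jac m^k=4\pi d_j^k+\oint_{\partial B_j}\frac{2\operatorname{Im}(\bar w_k\,dw_k)}{1+|w_k|^2},$$
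where $d_j^k$ is the degree of $m^k|_{B_j}$ at $-\nu$. The left-hand side tends to $4\pi s_j$, by \eqref{DE0} and \eqref{AH}. So $d_j^k=s_j$ for large $k$. On $B_j$ we have $e=g+s_j\Jac m^k$. We divide $E(m^k)-4\pi n\ge0$ by $\delta_k^2$ and let $k\to\infty$. Using \eqref{EQ}, we get
$$0\le2\int_{\Omega\setminus\bigcup B_j}|\nabla W|^2+2\sum_js_j\oint_{\partial B_j}\operatorname{Im}(\overline W\,dW)+C\rho .$$
In polar coordinates $(\rho,\vartheta)$ about $b_j$, with $\zeta=\zeta_j(x-b_j)$, we have $\rho\partial_\rho=\zeta\dd_j+\bar\zeta\db_j$ and $s_j\partial_\vartheta=\mathrm i(\zeta\dd_j-\bar\zeta\db_j)$. Green's formula therefore turns the last inequality into
$$0\le-4\sum_j\int_0^{2\pi}\operatorname{Re}\big(\overline{\zeta W}\,\db_jW\big)\,d\vartheta+C\rho .$$
As $\rho\to0$ we have $\zeta W\to p_j$ and $\db_jW\to\db_jG_j(b_j)$. Hence $\mathcal R(b,p)\ge0$.

\emph{Step 4: a better value.} By Lemma \ref{L-FD} and \eqref{NM}, some $y_0\in\C$ has exactly $n$ preimages $z_j$ under $W$, of signs $s_j$, and $\Phi(z)>\Phi^*$. Choose disjoint closed discs $U_j\subset\Omega\setminus\{b_1,\dots,b_n\}$ about the $z_j$, such that $s_j\det dW>0$ on $U_j$ and $\Phi>\Phi^*$ on $\prod_jU_j$. Since $|W|\to\infty$ at the poles, there is a disc $O$ about $y_0$ such that $W$ stays at a positive distance from $O$ outside the $U_j$.

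Fix a small $\rho$ again, and let $k$ be large. For $y\in O$, all solutions of $W_k=y$ lie in the interiors of the discs $U_j$ and $B_j$. The degree of $W_k|_{U_j}$ at $y$ is $s_j$. The degree of $W_k|_{B_j}$ at $y$ is $d_j^k$ plus the winding number of $W_k-y$ on $\partial B_j$. This winding number is $-s_j$, so that degree is zero.

Call $y\in O$ \emph{bad} if, for some $j$, it has a preimage of sign $-s_j$ in $U_j\cup B_j$. On $B_j\cap W_k^{-1}(O)$ we have $(s_j\det dW_k)_-\le\delta_k^{-2}g(m^k)$. By the area formula, the convergence in $H^1(U_j)$ and \eqref{EQ}, the set of bad values has measure at most
$$\sum_j\int_{U_j}(s_j\det dW_k)_-+\delta_k^{-2}\sum_j\int_{B_j}g(m^k)\le o(1)+C\rho .$$
This is less than $|O|$ if $\rho$ is small and then $k$ is large. By Sard's theorem, some regular value $y\in O$ of $W_k$ is not bad. In view of the degrees, it has exactly one preimage in each $U_j$ and none in any $B_j$.

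The point of $\Sp$ with $w=\delta_ky$ is thus a good value of $m^k$ with exactly $n$ preimages, and $\Phi>\Phi^*$ at these preimages. This contradicts the definition of $\Phi^*$. Hence $n=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-GC}]
After a short interval of free flow, the solution is a state. By Proposition \ref{P-OM}, we can continue to a state that omits some point $-\nu$. By Lemma \ref{L-SP}, one pulse brings it as close to $\nu$ in $H^2$ as we wish. Choose a unit vector $\nu'$ orthogonal to $\nu$ and $\nu_*$. Two further pulses, with directions $\nu'$ and $\nu_*$, lead in the same way to a state $m^1$ with $\|m^1-\nu_*\|_\infty\le\frac12$.

It remains to make the limit exactly $\nu_*$. Let $y$ range over the cap $\{y\in\Sp:|y-\nu_*|\le\frac12\}$, and let $\theta>0$ be small. We have $\|m^1-y\|_\infty\le1$. So by Lemma \ref{L-SP} there are $\gamma$ and $\ell$, independent of $y$, such that the pulse with direction $y$ takes $m^1$ to within $\theta$ of $y$ in $H^1$.

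By Lemma \ref{L-SM}, the subsequent free flow is global and converges exponentially in $H^2$ to a constant $\Pi(y)\in\Sp$, with $|\Pi(y)-y|\le C\theta$. The convergence in $L^2$ is uniform in $y$. Hence $\Pi$ is continuous, by Proposition \ref{P-LT}. For small $\theta$, the map $\Pi$ has degree one at the centre $\nu_*$ of the cap. So $\Pi(y)=\nu_*$ for some $y$, and the corresponding train has all the required properties.
\end{proof}

\end{document}
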